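# How Far Variational Bayes Can Overestimate the Posterior Variance of Mixing Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed regular mixture of $m$ known densities, the variational Bayes covariance matrix of the mixing coefficients is too small in the large-sample limit. We determine how much of this survives uniformly over densities and data. Let $K_n$ be the worst-case ratio of the variational to the exact posterior variance of a linear function of the coefficients, for samples of size $n$. For fixed $m$ and a symmetric Dirichlet prior with parameter $a\ge 1/2$, put $\kappa=(m-2)(1-a)_+-1$. We prove that $K_n$ is bounded if $\kappa<0$, that $K_n\sim(2/a)\log\log n$ if $\kappa=0$, and that $K_n\sim(\kappa/a)\log n$ if $\kappa>0$. The lower bounds hold with probability tending to 1 in correctly specified, identifiable models that vary with $n$. For $a\ge1$ we also show that $K_n=1$ if and only if $m=2$, and that $\sup_nK_n$ grows linearly in $m$.

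## 1 Introduction

The variational Bayes method of Attias [1] is generally believed to understate posterior uncertainty. Wang and Titterington [2] proved a result of this kind for the mixing coefficients of known densities. When the model is fixed and identifiable and the true coefficients are positive, the limiting variational covariance matrix is dominated by the inverse Fisher information, which is also the limiting covariance matrix of the exact posterior. Related large-sample results cover more general mixtures and latent variable models [3, 4] and, recently, overfitted mixtures [5]. For known densities there are also finite-sample bounds on the Kullback–Leibler error [6], but these do not compare variances.

Exceptions to the belief are known in other settings. Turner and Sahani [7] gave examples of variational approximations that are broader than their targets. Odgers et al. [8] showed that, in linear regression, factorising over the parameters inflates the variance in some directions. That mechanism is absent from [2], where the approximation places no restriction on the joint distribution of the coefficients. To our knowledge, it has not been determined whether the inequality of [2] holds for the exact posterior in finite samples, even up to a constant factor.

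In this paper we answer that question for Dirichlet priors whose parameters are at least $1/2$. The inequality holds for every sample if there are two components and both parameters are at least 1. It can fail as soon as there are three components. Our main results are an example in which it fails by an unbounded factor, and an upper bound which shows that the example is optimal, including its leading constant. Under the prior $\mathcal D(\frac12,\dots,\frac12)$, for instance, the worst-case factor is bounded for $m\le3$, and is asymptotic to $4\log\log n$ for $m=4$ and to $(m-4)\log n$ for $m\ge5$. Under the uniform prior its supremum over $n$ lies between $(1/8-o(1))m$ and $6+5m/2$.

## 2 The mixture model and the variance ratio

The observations $y_1,\dots,y_n$ are modelled by the density $\sum_{s=1}^m\theta_sp_s(y)$, where $m\ge2$ and the $p_s$ are known. The prior for $\Theta=(\theta_1,\dots,\theta_m)^\top$ is the Dirichlet distribution $\mathcal D(a_1,\dots,a_m)$. Except in Remark 2, we assume that every $a_s\ge1/2$. We put $T=n+\sum_sa_s$.

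The data enter only through the matrix $p_{is}=p_s(y_i)$, which is assumed to have no zero row. Every such non-negative matrix arises, up to a constant factor, from some densities: place the $y_i$ in separate unit intervals, and put the remaining mass of each density elsewhere.

The variational approximation treats $\Theta$ as independent of the hidden component labels. As in [2], its fixed points are the distributions $q=\mathcal D(\gamma_1,\dots,\gamma_m)$ for which

$$
\gamma_s=a_s+N_s,\qquad N_s=\sum_{i=1}^nr_{is},\qquad r_{is}=\frac{p_{is}\phi_s}{\sum_tp_{it}\phi_t},\qquad \phi_s=e^{\psi(\gamma_s)},\tag{1}
$$

where $\psi$ is the digamma function. Standard bounds, recalled in Appendix A, give

$$
\gamma_s-\tfrac12<\phi_s<\gamma_se^{-1/(2\gamma_s)},\qquad\text{so that}\qquad b_s\triangleq\phi_s-N_s\in(a_s-\tfrac12,\,a_s).\tag{2}
$$

Unless otherwise indicated, $\mathbb E$, $\mathrm{Var}$ and $\mathrm{Cov}$ refer to the exact posterior. We define

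$$
W=\max_\xi\frac{\mathrm{Var}_q(\xi^\top\Theta)}{\mathrm{Var}(\xi^\top\Theta)},\qquad K_n=\sup W.
$$

The maximum is over vectors $\xi$ that are not multiples of $\mathbf 1$. The supremum is over all densities, all samples of size $n$ and all fixed points, with $m$ and the prior held fixed. Densities with disjoint supports give $W=1$, so $K_n\ge1$. The inequality of [2] holds for all samples of size $n$ precisely when $K_n=1$. The examples in Theorems 1, 2 and 4 work for every fixed point, and hence for the optimal one.

We shall use the familiar gamma representation of Dirichlet integrals (see, for example, [9]). Let $G\sim\mathrm{Gamma}(T,1)$ be independent of $\Theta$. Under the exact posterior, $x=G\Theta$ has density proportional to

$$
\prod_{s=1}^mx_s^{a_s-1}e^{-x_s}\prod_{i=1}^n\sum_{s=1}^mp_{is}x_s.\tag{3}
$$

Given the labels, the $x_s$ are independent gamma variables with unit rate and shapes at least $a_s$.

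**Lemma 1.** *If $\mathrm{Cov}(x)\ge\mathrm{diag}(v_1,\dots,v_m)$ with all $v_s>0$, then $W\le\max_s\gamma_s/v_s$. In particular, $W\le\max_s\gamma_s/\mathbb Ex_s$. Moreover,*

$$
\frac{\mathrm{Var}_q(\theta_s)}{\mathrm{Var}(\theta_s)}\ge\frac{\gamma_s(1-\gamma_s/T)}{\mathrm{Var}(x_s)}.\tag{4}
$$

*Proof.* Add a multiple of $\mathbf 1$ to $\xi$ so that $\mathbb E\,\xi^\top\Theta=0$. Then $T(T+1)\mathrm{Var}(\xi^\top\Theta)=\mathrm{Var}(\xi^\top x)$, whereas

$$
T(T+1)\mathrm{Var}_q(\xi^\top\Theta)=\sum_s\gamma_s\xi_s^2-T^{-1}\Big(\sum_s\gamma_s\xi_s\Big)^2.
$$

This proves the first claim. Conditioning on the labels gives $\mathrm{Cov}(x)\ge\mathrm{diag}(\mathbb Ex)$. Conditioning on $G$ gives $\mathrm{Var}(x_s)\ge T(T+1)\mathrm{Var}(\theta_s)$, and hence (4). $\square$

## 3 The variance inequality in finite samples

We first ask when the inequality holds with no loss at all.

**Theorem 1.** *Let $n\ge1$. If $m=2$ and $a_1,a_2\ge1$, then $K_n=1$. If $m\ge3$, then $K_n>1$.*

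*Proof.* Let $m=2$, and write $\theta=\theta_1$, $r_i=r_{i1}$, $\tilde\theta=\gamma_1/T$, $\bar\theta=\mathbb E\theta$ and $\theta_0=\phi_1/(\phi_1+\phi_2)$. Label the components so that $\tilde\theta\ge\bar\theta$. Let $f$ be the posterior density of $\theta$ with $y_i$ omitted, and let $\mu_i$ be its mean. We first show that

$$
\mu_i\ge\theta_0/2.\tag{5}
$$

The likelihood of $y_j$ is proportional to

$$
l_j(\theta)=r_j\frac{\theta}{\theta_0}+(1-r_j)\frac{1-\theta}{1-\theta_0}\triangleq1+c_j(\theta-\theta_0).
$$

The prior supplies two more factors of this form, with $r=1$ and $r=0$, raised to the powers $a_1-1$ and $a_2-1$. Thus $f\propto\prod_jl_j^{w_j}$ with $w_j\ge0$, and

$$
(\log f)'=-\lambda-(\theta-\theta_0)Q(\theta),\qquad \lambda=-\sum_jw_jc_j,\qquad Q=\sum_jw_jc_j^2/l_j.
$$

By (2), $\gamma_s-\frac12<\phi_s<\gamma_s-\frac14$. Since $\phi_1/\theta_0=\phi_2/(1-\theta_0)$, we have

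$$
\lambda=\frac{\phi_1-\gamma_1+1+r_i}{\theta_0}-\frac{\phi_2-\gamma_2+2-r_i}{1-\theta_0}\le\frac7{4\theta_0}-\frac1{2(1-\theta_0)}.\tag{6}
$$

The function $(1-\theta)Q(\theta)$ is non-increasing. Integrating the derivative of $\theta(1-\theta)f$ therefore gives

$$
\begin{aligned}
1-2\mu_i-\lambda\,\mathbb E_f\{\theta(1-\theta)\}&=\mathbb E_f\{\theta(\theta-\theta_0)(1-\theta)Q(\theta)\}\\
&\le(1-\theta_0)Q(\theta_0)\,\mathbb E_f\{\theta(\theta-\theta_0)\}.
\end{aligned}
$$

A non-negative variable with a log-concave density has second moment at most twice its squared mean [10]. So if (5) fails, the right-hand side is at most zero. In that case $\lambda>0$ and

$$
1-\theta_0<1-2\mu_i\le\lambda\mu_i(1-\mu_i)\le\lambda\theta_0(2-\theta_0)/4.
$$

With $z=1-\theta_0$, this and (6) give $7z^2-7z+2<0$, which is impossible. This proves (5).

Let $\bar r_i$ be the posterior probability that $y_i$ has label 1. Its odds are $p_{i1}\mu_i/\{p_{i2}(1-\mu_i)\}$, and the odds of $r_i$ are the same with $\theta_0$ in place of $\mu_i$. If $r_i>\bar r_i$, then both lie in $(0,1)$, and (5) yields

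$$
\frac{r_i-\bar r_i}{\bar r_i(1-r_i)}=\frac{\theta_0(1-\mu_i)}{\mu_i(1-\theta_0)}-1\le\frac1{1-\theta_0}.
$$

Hence $(1-\theta_0)(r_i-\bar r_i)\le\bar r_i(1-\bar r_i)$ in every case.

Let $M$ be the number of labels equal to 1. Given $\theta$, the labels are independent, and each equals 1 with a probability that is non-decreasing in $\theta$. They are therefore non-negatively correlated, and

$$
(1-\theta_0)T(\tilde\theta-\bar\theta)\le\sum_i\bar r_i(1-\bar r_i)\le\mathrm{Var}(M).
$$

Also $\theta_0\le\gamma_1/(T-\frac12)\le(\gamma_1+1)/T\le\tilde\theta+\bar\theta$. Conditioning on $M$, we obtain

$$
T(T+1)\{\mathrm{Var}_q(\theta)-\mathrm{Var}(\theta)\}=T(\tilde\theta-\bar\theta)(1-\tilde\theta-\bar\theta)-\mathrm{Var}(M)\le0.
$$

Now let $m\ge3$. Take $(\varepsilon,1,0,\dots,0)$ as the first row of $(p_{is})$, and let all other observations be possible only under component 3. Then $\theta_3$ has the same distribution under the two posteriors. Under each, the covariance of $\theta_1$ and $\theta_3$ is $-1/(T+1)$ times the product of their means.

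The exact and variational odds that $y_1$ has label 1 are $\varepsilon a_1/a_2$ and $\varepsilon\phi_1/\phi_2$. As $\varepsilon\to0$, $\phi_1/\phi_2\to e^{\psi(a_1)-\psi(a_2+1)}<a_1/a_2$. So the two means of $\theta_1$ differ for small $\varepsilon$. The difference of the covariance matrices then has a zero $(3,3)$ entry and a non-zero $(1,3)$ entry. It is indefinite, and so $W>1$. $\square$

## 4 Mixtures for which the intervals are too wide

For each component $s$ and $n\ge3$, define

$$
\kappa_s=\max_{t\ne s}\sum_{j\notin\{s,t\}}(1-a_j)_+-1,\qquad
L_{n,s}=\begin{cases}\frac12\kappa_s\log n,&\kappa_s>0;\\ \log\log n,&\kappa_s=0;\\ 0,&\kappa_s<0.\end{cases}
$$

Our example combines two known effects. Small Dirichlet parameters make the exact posterior empty redundant components [11]. The variational method, however, behaves as though the prior exponents were $a_s-\frac12$ instead of $a_s-1$, and so favours sparsity less [12, 13]. We make one component almost a mixture of the others. The exact posterior is drawn towards it, while the variational posterior is not.

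**Theorem 2.** *Suppose that $\kappa_s\ge0$, and let $0<\delta<1$. For each large $n$ there are linearly independent densities $p_1,\dots,p_m$ and a true value $\Theta^*$ with positive entries, both depending on $n$, with the following property. With probability tending to 1 for a random sample of size $n$ from this mixture, every fixed point satisfies*

$$
\frac{\mathrm{Var}_q(\theta_s)}{\mathrm{Var}(\theta_s)}\ge(1-\delta-o(1))\frac{2L_{n,s}}{a_s}.
$$

*Proof.* Relabel so that $s=1$ and the maximum defining $\kappa_1$ is attained at $t=2$. Put

$$
L=L_{n,1},\qquad \eta=\sqrt{2(1-\delta)}/L,\qquad J=\{j\ge3:a_j<1\},\qquad k=|J|.
$$

Then $L\to\infty$ and $\sum_{j\in J}(1-a_j)=1+\kappa_1$.

Let $f_1,\dots,f_m$ be uniform densities on disjoint unit intervals. Take $p_j=f_j$ for $j\ne2$ and $p_2=\sum_jw_jf_j$, where

$$
w_1=L^3/n,\qquad w_2=\sqrt L/n,\qquad w_j=(1-w_1-w_2)/k\quad(j\in J),
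$$

and any other $w_j$ are zero. The densities are linearly independent because $w_2>0$. Let $\theta_1^*=(1-\eta)w_1$, let $\theta^*_j=n^{-2}$ for $j\notin J\cup\{1\}$, and share the remaining weight equally over $J$.

Let $n_j$ count the observations in the $j$th interval. By the inequalities of Markov and Chebyshev, with probability tending to 1,

$$
|n_1-(1-\eta)L^3|\le L^{7/4},\qquad|n_j-nw_j|\le L\sqrt n\ \ (j\in J),\qquad n_j=0\ \text{ otherwise}.\tag{7}
$$

All the estimates below are uniform over samples that satisfy (7).

Consider first any variational fixed point. For $j\in J\cup\{1\}$, (1) and (2) give

$$
n_j-N_j=w_j\phi_2N_j/\phi_j\le w_j\phi_2.
$$

Summing over $j$, we find that $N_2\le(1-w_2)\phi_2$, so $w_2\phi_2\le b_2<a_2$. Hence $0\le n_1-N_1\le a_2L^{5/2}$, and

$$
\gamma_1\sim L^3.\tag{8}
$$

For the exact posterior, write $x_2=nv$ and $g_\nu(y)=y^\nu e^{-y}/\nu!$. By (3), the density of $(x_1,v)$ is proportional to

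$$
x_1^{a_1-1}g_{n_1}(x_1+L^3v)\,v^{a_2-1}e^{-\sqrt L\,v}H(v),\tag{9}
$$

where

$$
H(v)=\prod_{j\in J}n^{1-a_j}\int_0^\infty y^{a_j-1}g_{n_j}(y+nw_jv)\,dy.
$$

Let $t_0=4kL/\sqrt n$. If $|1-v|\ge t_0$, then $n_j-nw_jv$ has the same sign as $nw_j(1-v)$ and is within a factor 2 of it. Appendix A therefore gives a constant $C$ such that

$$
H(v)\le C|1-v|^{-1-\kappa_1}\ \text{ if }|1-v|\ge t_0,\qquad H(v)\ge C^{-1}(1-v)^{-1-\kappa_1}\ \text{ if }v\le1-t_0.\tag{10}
$$

Let $\mathcal V=\{v:|1-v|\le L^{-2}\}$. For $v\in\mathcal V$ and $c=L^3v$, we have $1-n_1/c=(1+o(1))\eta$. Stirling's formula gives

$$
\log g_{n_1}(c)=n_1-c+n_1\log(c/n_1)+O(\log L)=-(1-\delta)L+o(L).
$$

Moreover $g_{n_1}(x_1+c)\ge e^{-x_1}g_{n_1}(c)$. Whether $\kappa_1$ is positive or zero, the definition of $L$ gives

$$
\int_{t_0}^{L^{-2}}t^{-1-\kappa_1}dt=e^{L+o(L)}.
$$

By (10), the integral of (9) is thus at least $e^{\delta L+o(L)}$.

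On the other hand, for every $c\ge0$,

$$
\int_0^\infty(1+y^2)y^{a_1-1}g_{n_1}(y+c)\,dy\le\frac2{a_1}+2\int_0^\infty y^{a_1+1}g_{n_1}(y)\,dy=L^{O(1)},
$$

and $H(v)\le CL^{2+2\kappa_1}$ outside $\mathcal V$. It follows that

$$
\mathbb E\{(1+x_1^2)1_{v\notin\mathcal V}\}\le e^{-\delta L+o(L)}\to0.\tag{11}
$$

Given $v\in\mathcal V$, the density of $y=\eta x_1$ is proportional to

$$
y^{a_1-1}\exp\big\{-y/\eta+n_1\log\big(1+y/(\eta c)\big)\big\}.
$$

The exponent equals $-(1+o(1))y-O(y^2/L)$ and, for large $n$, is at most $-y/2$. By dominated convergence and (11), $\eta x_1$ converges in distribution to $\mathrm{Gamma}(a_1,1)$, and so do its first two moments. Thus $\mathrm{Var}(x_1)\sim a_1/\eta^2$. Since $L^3\eta^2=2(1-\delta)L$, the result follows from (4) and (8). $\square$

*Remark 1.* In this example $n\eta\theta_1$ has a limiting gamma distribution under the exact posterior. Under $q$, $\theta_1$ is asymptotically normal with standard deviation $L^{3/2}/n$. So at any fixed level, the equal-tailed variational interval is longer than the exact one by a factor of order $\sqrt L$. This compares the two posteriors and is not a claim about frequentist coverage.

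## 5 The growth rate of the worst-case ratio

In this section we show that Theorem 2 cannot be improved by any choice of densities, data or linear function.

**Theorem 3.** *Fix $m\ge2$ and $a_1,\dots,a_m\ge1/2$. If every $\kappa_s<0$, then $\sup_nK_n<\infty$. Otherwise, as $n\to\infty$,*

$$
K_n\sim\max_s\frac{2L_{n,s}}{a_s}.
$$

Lemma 1 gives $K_n\le1+2n$, so we may suppose that $n\ge3$. Throughout the section, $\delta\in(0,1/8)$ is sufficiently small. Constants $C$ depend only on $m$ and the prior, and constants $C_\delta$ may also depend on $\delta$.

Take any fixed point, and define

$$
u_s=\frac{x_s}{\phi_s},\qquad\rho_i=\sum_sr_{is}u_s,\qquad P_s=\sum_ir_{is}\rho_i,\qquad F_s=\phi_s-\sum_i\frac{r_{is}}{\rho_i}.
$$

By (1) and (3), the exact posterior density of $u$ is

$$
\pi(u)\propto\prod_su_s^{a_s-1}e^{-\phi_su_s}\prod_i\rho_i\;\propto\;e^{-D(u)}\prod_su_s^{a_s-1}e^{-b_su_s},\tag{12}
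$$

where $D(u)=\sum_i(\rho_i-1-\log\rho_i)$. The function $D$ is convex and non-negative, and $D(\mathbf 1)=0$. Integration by parts gives

$$
\mathbb E\{h'(u_s)+(a_s-1)h(u_s)/u_s\}=\mathbb E\{h(u_s)F_s\}.\tag{13}
$$

For every $h$ used below, the boundary terms vanish and the integrals converge, since $|u_sF_s|\le\phi_su_s+n$.

The first step is a Cramér–Rao argument with weight functions that vanish at the boundary. Its purpose is to reduce the matrix comparison to one coordinate at a time.

**Lemma 2.** *For each $s$, let $c_s\in[0,1]$. Let $h_s=h_s(u_s)$ be smooth and not identically zero, with bounded first and second derivatives and $0\le h_s\le u_s$. Define*

$$
\begin{aligned}
A_s&=\mathbb E\{h_s'+(a_s-1)h_s/u_s\},\qquad B_s=\mathbb E\{(h_s')^2+(a_s-1)h_s^2/u_s^2\},\\
Z_s&=\mathbb E\{h_s(\phi_s-2c_sN_s+c_s^2P_s)\}/\mathbb Eh_s,\\
d_s&=B_s+(1+\delta)(Z_s\mathbb Eh_s-A_s)+(1+\delta^{-1})c_s^2N_s\mathbb Eh_s^2.
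\end{aligned}
$$

*Then $A_s\le Z_s\mathbb Eh_s$, and $W\le\max_sW_s$, where $W_s=\gamma_sd_s/(\phi_s\mathbb Eh_s)^2$.*

*Proof.* Expanding the square and using (13), we find that

$$
Z_s\mathbb Eh_s-A_s=\mathbb E\Big\{h_s\sum_ir_{is}\frac{(1-c_s\rho_i)^2}{\rho_i}\Big\}\ge0.\tag{14}
$$

For $v\in\mathbb R^m$, let $V=(v_sh_s)_{s=1}^m$, $U=-\log\pi$ and $\Xi=V^\top\nabla U-\operatorname{div}V$. Integration by parts gives $\mathbb E\Xi=0$, $\mathbb E(\Xi u_s)=v_s\mathbb Eh_s$ and $\mathbb E\Xi^2=\mathbb E(V^\top\nabla\Xi)$. Applying (13) to $h_sh_s'$ in the last expression, we obtain

$$
\mathbb E\Xi^2=\mathbb E\Big\{\sum_sv_s^2(h_s')^2+V^\top(\nabla^2U)V\Big\}=\sum_sv_s^2B_s+\sum_i\mathbb E\Big(\sum_s\frac{r_{is}v_sh_s}{\rho_i}\Big)^2.
$$

The inner sum can be written as

$$
\sum_s\frac{r_{is}u_s}{\rho_i}\cdot\frac{v_sh_s}{u_s}(1-c_s\rho_i)+\sum_sr_{is}\cdot c_sv_sh_s.
$$

Both $r_{is}u_s/\rho_i$ and $r_{is}$ sum to 1 over $s$. By Jensen's inequality and $h_s\le u_s$, the square of the inner sum is at most

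$$
(1+\delta)\sum_sv_s^2h_sr_{is}\frac{(1-c_s\rho_i)^2}{\rho_i}+(1+\delta^{-1})\sum_sv_s^2r_{is}c_s^2h_s^2.
$$

By (14), $\mathbb E\Xi^2\le\sum_sv_s^2d_s$. Schwarz's inequality now gives

$$
\Big(\sum_s\xi_sv_s\mathbb Eh_s\Big)^2\le\mathrm{Var}(\xi^\top u)\sum_sv_s^2d_s
$$

for all $\xi$ and $v$. In particular, each $d_s>0$. Taking $v_s=\xi_s\mathbb Eh_s/d_s$ shows that $\mathrm{Cov}(u)\ge\mathrm{diag}\{(\mathbb Eh_s)^2/d_s\}$, and Lemma 1 applies. $\square$

The second step bounds $P_s-N_s$ by a change of variables. This is where the threshold $\kappa_s=0$ appears.

**Lemma 3.** *Fix $s$. Let $h=h(u_s)$ be positive on $(0,1)$ and zero on $[1,\infty)$, with $h/u_s$ non-increasing and $h\le(4/\delta)\mathbb Eh$. Let $\mathbb E^*$ denote expectation under $\pi^*=h\pi/\mathbb Eh$, and put $\chi(\varepsilon)=-\varepsilon-\log(1-\varepsilon)$. Then, for all $\varepsilon\in(0,1)$,*

$$
(1-2\delta)\,\varepsilon\,\mathbb E^*(P_s-N_s)_+\le N_s\chi(\varepsilon)+\Lambda_s,\qquad\Lambda_s=(1+\delta)L_{n,s}+C_\delta.
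$$

*Proof.* For $0<\tau<1$, let $u^\tau=(1-\tau)u+\tau(\mathbf 1-e_s)$, where $e_s$ is the $s$th unit vector. Then

$$
\rho_i(u^\tau)=(1-r_{is})\{(1-\tau)\rho_i+\tau\}+r_{is}(1-\tau)\rho_i.
$$

The function $\rho-1-\log\rho$ is convex and decreases as $\rho$ moves towards 1. Hence

$$
D(u)-D(u^\tau)\ge\sum_ir_{is}\{\tau\rho_i+\log(1-\tau)\}=\tau(P_s-N_s)-N_s\chi(\tau).\tag{15}
$$

We let $\tau$ depend on $\mu=\min_{t\ne s}u_t$, so that the map expands volume near the boundary. Put $\alpha=-\kappa_s$ if $\kappa_s<0$, and $\alpha=1/\log n$ otherwise. Then $0<\alpha\le1$ and $\kappa_s+\alpha\ge0$. Define

$$
\tau(\mu)=\varepsilon\{1-2\delta+\delta\min(1,2\mu/\varepsilon)^\alpha\},\qquad\zeta=\max\{1,\varepsilon/(2\mu)\}.
$$

The map $u\mapsto u^{\tau(\mu)}$ sends $\mu$ to $1-(1-\tau(\mu))(1-\mu)$, which is strictly increasing in $\mu$. The map is therefore injective. It is smooth outside a closed null set, with Jacobian

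$$
\mathcal J=(1-\tau)^{m-1}\{1-\tau+(1-\mu)\tau'(\mu)\}\ge\delta^m\alpha\,\zeta^{1-\alpha}.
$$

Let $X=\log\{\pi^*(u^{\tau(\mu)})\mathcal J/\pi^*(u)\}$. Changing variables gives $\mathbb E^*e^X\le1$, and so $\mathbb E^*X_+\le1$.

Suppose that $u_s<1$ and $P_s>N_s$. Then some $\rho_i$ exceeds 1, so $u_t>1$ for some $t\ne s$. The map changes the factors of $\pi^*$ as follows.

- The factor $h\,u_s^{a_s-1}$ is multiplied by at least $\delta^{a_s}$.
- Each $e^{-b_ju_j}$ is multiplied by at least $e^{-a_j}$, because $0<b_j<a_j$.
- Each $u_j$ with $j\ne s$ is multiplied by a number in $[\delta,3\zeta]$, and $u_t$ does not increase. So $\prod_{j\ne s}u_j^{a_j-1}$ is multiplied by at least $C_\delta^{-1}\zeta^{-1-\kappa_s}$.

Combining these facts with (15) and the bound on $\mathcal J$, we obtain, $\pi^*$-almost surely,

$$
(1-2\delta)\varepsilon(P_s-N_s)_+\le X_++N_s\chi(\varepsilon)+(\kappa_s+\alpha)\log\zeta+\log(1/\alpha)+C_\delta.\tag{16}
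$$

Appendix B shows that $\mathbb Eu_t^{-1/4}\le C(n\log n)^{1/8}$ for every $t$. Since $\pi^*\le4\pi/\delta$ and $\zeta^{1/4}\le1+\sum_tu_t^{-1/4}$, Jensen's inequality gives

$$
\mathbb E^*\log\zeta\le\tfrac12\log(n\log n)+C_\delta.
$$

Taking expectations in (16) proves the lemma in each of the three cases for $\kappa_s$. $\square$

*Proof of Theorem 3.* We choose $h_s$ and $c_s$ in Lemma 2 separately for each $s$.

If $\mathbb Eu_s\ge\delta^2$, take $h_s=u_s$ and $c_s=0$. Then $A_s=B_s=a_s$ and $Z_s=\phi_s$. The ratio $\gamma_s/\phi_s$ is bounded for $\gamma_s\ge1/2$, so $W_s\le2\gamma_s/(\phi_s\mathbb Eu_s)\le C_\delta$.

Suppose instead that $\mathbb Eu_s<\delta^2$. Since $\mathbb Ex_s\ge a_s$, we have $\phi_s>a_s/\delta^2$. Hence $N_s>0$ and $\gamma_s\le(1+\delta^2)\phi_s$. Define $\ell$ by $\pi(u_s>\ell)=\delta$. Markov's inequality gives $\ell<\delta$ and $\pi(u_s>\frac12)\le2\delta^2$.

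Choose a smooth $h_s$, with $|h_s'|\le1$, which equals $u_s$ on $[0,\ell]$, is concave and non-decreasing on $[\ell,2\ell]$, is constant on $[2\ell,\frac12]$, decreases strictly to zero on $[\frac12,1]$, and vanishes thereafter. Then $h_s\le2\ell$ and $\mathbb Eh_s\ge\ell\delta/2$, so Lemma 3 applies.

The integrands defining $A_s$ and $B_s$ are bounded, and they equal $a_s$ when $u_s\le\ell$. Thus both $A_s$ and $B_s$ are within $C\delta$ of $a_s$. Using $A_s\le Z_s\mathbb Eh_s$, we obtain in turn

$$
d_s\le(1+C\delta)Z_s\mathbb Eh_s+C_\delta N_s(\mathbb Eh_s)^2,\qquad W_s\le(1+C\delta)\frac{Z_s^2}{a_s\phi_s}+C_\delta.\tag{17}
$$

Put $y=(1-2\delta)\mathbb E^*(P_s-N_s)_+$, $\varepsilon=y/(N_s+y)$ and $c_s=1-\varepsilon$. By Lemma 3, or trivially if $y=0$,

$$
\Lambda_s\ge N_s\Big\{\frac{\varepsilon^2}{1-\varepsilon}-\chi(\varepsilon)\Big\}\ge\frac{N_s\varepsilon^2}2.
$$

Since $c_s^2y=N_s\varepsilon(1-\varepsilon)$, it follows that

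$$
Z_s=b_s+N_s\varepsilon^2+c_s^2\,\mathbb E^*(P_s-N_s)\le a_s+\frac{N_s\varepsilon}{1-2\delta}\le a_s+\frac{\sqrt{2N_s\Lambda_s}}{1-2\delta}.
$$

We substitute this in (17) and use $N_s<\phi_s$. The two cases together give

$$
K_n\le(1+C\delta)\max_s\frac{2L_{n,s}}{a_s}+C_\delta.
$$

If every $\kappa_s<0$, the right-hand side does not depend on $n$. Otherwise we let $n\to\infty$ and then $\delta\to0$, and Theorem 2 supplies the matching lower bound. $\square$

*Remark 2.* The assumption $a_s\ge1/2$ is needed in a statement about all fixed points. Suppose that $m\ge3$ and $a_2<1/2$. Fix $N_2$ so large that $N_2>e^{\psi(a_2+N_2)}$, put $N_1=N_3=(n-N_2)/2$, and let the other $N_s$ be zero. These values solve (1) when $p_{is}=N_s/\phi_s$ for all $i$. Here $p_{i1},p_{i3}\to1<p_{i2}$. Comparison with the allocation of all labels to component 2 shows that exactly $l$ labels differ from 2 with posterior probability at most $C(1+l)^C\varrho^l$, for some fixed $\varrho<1$. Thus $\mathrm{Var}(x_1)$ is bounded. Lemma 1, which holds for any Dirichlet prior, then shows that $K_n$ is of exact order $n$. We do not claim that this fixed point is optimal.

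## 6 Dependence on the number of components

When every $a_s\ge1$, Theorem 3 shows that $K_n$ is bounded in $n$. We now find the order of the bound in $m$.

**Theorem 4.** *If $a=\min_sa_s\ge1$, then $K_n\le6+5m/(2a^2)$ for all $m$ and $n$. If $a_1=\dots=a_m=a$ for a fixed $a\ge1$, then*

$$
\liminf_{m\to\infty}\frac1m\sup_nK_n\ge\frac{\big(\sqrt{a-1/2}-\sqrt{a-1}\big)^2}{4a}>\frac1{64a^2}.
$$

*Proof.* Consider any density of the first form in (12), with parameters $\alpha_t\ge1$ in place of $a_t$, and possibly with some factors $\rho_i$ omitted. Prékopa's theorem [14] states that marginals of log-concave functions are log-concave. So $u_t$ has density $u_t^{\alpha_t-1}e^{-g(u_t)}$ with $g$ convex, and $g'(u_t)=\mathbb E(F_t\mid u_t)$.

Integration by parts gives $\mathbb E(u_tg')=\alpha_t$. It also gives $\mathbb Eg'=(\alpha_t-1)\mathbb Eu_t^{-1}$ if $\alpha_t>1$, and $\mathbb Eg'\ge0$ if $\alpha_t=1$. By Jensen's inequality and the monotonicity of $g'$,

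$$
\alpha_t-1\le\mathbb Eu_t\,\mathbb EF_t\le\alpha_t.\tag{18}
$$

The upper bound, applied with $\alpha_t+1$ in place of $\alpha_t$, says that

$$
\mathrm{Var}(u_t)\le(\mathbb Eu_t)^2/\alpha_t.\tag{19}
$$

Now fix $s$. Let $\mathbb E^*$ refer to the density proportional to $u_s\pi$, whose parameters are $\alpha_t=a_t+1_{t=s}$. Put

$$
\bar u_t=\mathbb E^*u_t,\qquad\bar\rho_i=\mathbb E^*\rho_i,\qquad\beta_t=\bar u_t\,\mathbb E^*F_t,\qquad\sigma_i=\bar\rho_i\,\mathbb E^*\rho_i^{-1}-1.
$$

The number $\sigma_i$ is the squared coefficient of variation of $\rho_i$ under the density proportional to $u_s\pi/\rho_i$. By (19) and Minkowski's inequality, $0\le\sigma_i\le1/a$.

From the definition of $F_t$,

$$
\phi_t=\beta_t/\bar u_t+\sum_ir_{it}(1+\sigma_i)/\bar\rho_i.\tag{20}
$$

Multiply (20) by $\bar u_t$ and sum over $t$. Since $\sum_t\phi_t\bar u_t=n+\sum_t\alpha_t$, (18) gives $\sum_i\sigma_i=\sum_t(\alpha_t-\beta_t)\le m$. Multiplying instead by $1-\bar u_t$, and using $\phi_t=b_t+\sum_ir_{it}$, we obtain

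$$
\sum_t\{b_t(\bar u_t-1)+\beta_t(\bar u_t^{-1}-1)\}+\sum_i\{(\bar\rho_i-1)+(1+\sigma_i)(\bar\rho_i^{-1}-1)\}=0.
$$

We bound the terms by means of $b(z-1)+\beta(z^{-1}-1)\ge-(\sqrt b-\sqrt\beta)^2$. The second sum is at least $-\sum_i\sigma_i^2/4\ge-m/(4a)$. For $t\ne s$, both $b_t$ and $\beta_t$ lie in $[a_t-1,a_t]$, so the $t$th term of the first sum is at least $-1/a$. Finally, $\beta_s/\bar u_s=a_s/\mathbb Eu_s$, so the $s$th term is at least $a_s/\mathbb Eu_s-3a_s$. Therefore

$$
1/\mathbb Eu_s\le3+5m/(4a^2).
$$

Since $\gamma_s\le2\phi_s$, Lemma 1 gives the upper bound.

For the lower bound, put

$$
k=m-2,\quad b=a-\tfrac12,\quad v_0=1-\sqrt{(a-1)/b},\quad d=bv_0^2,\quad R=\lceil kd\rceil,\quad\lambda=2kbv_0.
$$

For a large integer $\nu$, let $w=\nu/(k\nu-kb+\lambda)$. Take $R$ observations with likelihood $\theta_1+(\lambda w/\nu)\theta_2$ and, for each $j\ge3$, $\nu$ observations with likelihood $\theta_j+w\theta_2$. We let $\nu\to\infty$ first and then $k\to\infty$.

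For any fixed point put $z=w\phi_2/\nu$, so that $z\le2$ for large $\nu$. By (1),

$$
R-N_1=\lambda zN_1/\phi_1\le\lambda z,\qquad\nu-N_j=\nu zN_j/\phi_j\quad(j\ge3).\tag{21}
$$

The left-hand sides add up to $N_2=(k\nu-kb+\lambda)z-b_2$. Since $N_j/\phi_j\le1-b/\phi_j$, this gives

$$
a>b_2\ge bz\sum_{j\ge3}(\nu/\phi_j-1).
$$

If $\phi_j<\nu/3$, then $\nu/\phi_j\ge1+z$. Otherwise (21) gives $\nu/\phi_j\ge(N_j/\phi_j)^2(1+z)=1+z-o(1)$. Hence $z^2\le2/k+o(1)$, and so $\gamma_1=kd+O(\sqrt k)$ for large $\nu$.

For the exact posterior put $v=wx_2/\nu$. The density of $(x_1,v)$ is proportional to

$$
(x_1v)^{a-1}(x_1+\lambda v)^Re^{-x_1+(kb-\lambda)v}\Big\{\int_{\nu v}^\infty(y/\nu-v)^{a-1}g_\nu(y)\,dy\Big\}^k.
$$

As $\nu\to\infty$, the integral tends to $(1-v)^{a-1}1_{v<1}$ for $v\ne1$. For any $c>0$ it is $O(e^{-cv})$, uniformly for large $\nu$. The moments therefore converge to those of the limiting density. In terms of $\xi=x_1/k$, that density is proportional to $(\xi v)^{a-1}(\xi+2bv_0v)^{R-kd}e^{k\Phi(\xi,v)}$, where

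$$
\Phi(\xi,v)=-\xi+d\log(\xi+2bv_0v)+b(1-2v_0)v+(a-1)\log(1-v),
$$

and the last term is absent if $a=1$.

The function $\Phi$ is concave on $[0,\infty)\times[0,1]$, and strictly concave in $v$ when $\xi=0$. Its gradient at $(0,v_0)$ is $(-\frac12,0)$. So $(0,v_0)$ is its only maximiser, and $\Phi\le\Phi(0,v_0)-\xi/2$. It follows that $\mathbb E\{(1+x_1^2)1_{|v-v_0|>\varepsilon}\}$ is exponentially small in $k$, for each $\varepsilon>0$.

Given $v$, the density of $x_1$ is proportional to $x_1^{a-1}e^{-x_1}\{1+x_1/(\lambda v)\}^R$. As $k\to\infty$ and $v\to v_0$, this tends to $x_1^{a-1}e^{-x_1/2}$ and is eventually dominated by $x_1^{a-1}e^{-x_1/3}$. Hence $\mathrm{Var}(x_1)\to4a$. By (4), $\sup_nK_n\ge(1-o(1))kd/(4a)$, as required. $\square$

## 7 Conclusion

For mixtures of known densities, the statement that variational Bayes understates the posterior variance is an exact finite-sample theorem when there are two components and both prior parameters are at least 1. For general $m$ and parameters at least $1/2$, it holds up to a factor that is independent of the densities, the data and the sample size if and only if every $\kappa_s$ is negative. Otherwise the worst-case factor grows like $\log\log n$ or $\log n$, with the constant given in Theorem 3.

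Two constants remain undetermined. Theorem 4, whose example uses specially chosen data, gives the order of growth in $m$ but not its coefficient. For two components with a prior parameter in $[1/2,1)$, we have shown only that $K_n$ is bounded.

## Appendix A

We first verify (2). Recall that $\psi(\gamma+1)-\psi(\gamma)=1/\gamma$. The midpoint rule for $\int dy/y$ shows that $\psi(\gamma)-\log(\gamma-\frac12)$ decreases when $\gamma>\frac12$ is replaced by $\gamma+1$. The trapezium rule shows that $\psi(\gamma)-\log\gamma+1/(2\gamma)$ increases. Both expressions tend to zero at infinity, so the first is positive and the second is negative.

Next let $0<a<1$, $c\ge0$ and $\Delta=|\nu-c|>0$, and put

$$
I=\int_0^\infty y^{a-1}g_\nu(y+c)\,dy.
$$

The density $g_\nu$ is unimodal with mode $\nu$, so $g_\nu(y)\le1/|y-\nu|$. Splitting the integral at $\Delta/2$ gives

$$
I\le(1+1/a)(\Delta/2)^{a-1}.
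$$

Suppose that $c<\nu$ and that $\Delta/\sqrt{\nu+1}$ is sufficiently large. By Chebyshev's inequality, $g_\nu$ gives mass at least $\frac12$ to $(c,c+2\Delta)$, and so $I\ge\frac12(2\Delta)^{a-1}$. These two bounds give (10).

## Appendix B

We show that, under (12), $\mathbb Eu_t^{-1/4}\le C(n\log n)^{1/8}$ for $n\ge3$.

Jensen's inequality and a change of variables give

$$
\mathbb E\log\{2^{-m}\pi((u+\mathbf 1)/2)/\pi(u)\}\le0.
$$

Since $D((u+\mathbf 1)/2)\le D(u)/2$ and $0<b_t<a_t$, it follows that

$$
\tfrac12\mathbb ED\le C+\sum_t\mathbb E(-\log u_t)_+\le C\log n.
$$

The last step holds because $\phi_t\le T$ and $x_t$ is stochastically larger than a $\mathrm{Gamma}(a_t,1)$ variable.

For $\rho\ge1$ we have $(1-1/\rho)^2\le2(\rho-1-\log\rho)$. Hence

$$
F_t=b_t+\sum_ir_{it}(1-1/\rho_i)\le a_t+\sqrt{2nD}.
$$

Define $\ell$ by $1/\ell=1+\mathbb E(F_t)_+$, so that $1/\ell\le C\sqrt{n\log n}$. We apply (13) to $h(u)=u(u^{-1/4}-\ell^{-1/4})_+$, which is permissible because $a_t>1/4$. As $h\le\ell^{3/4}$, this gives

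$$
(a_t-\tfrac14)\,\mathbb E\{u_t^{-1/4}1_{u_t<\ell}\}\le a_t\ell^{-1/4}+\ell^{3/4}\mathbb E(F_t)_+\le(a_t+1)\ell^{-1/4}.
$$

Therefore $\mathbb Eu_t^{-1/4}\le C\ell^{-1/4}\le C(n\log n)^{1/8}$.
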